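# How Long EMS Tracks Local-EM: Error Bounds in the Locally Constant Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Stafford and Brown (2011) showed that, for interval or area censored data, each fixed iterate of the EMS algorithm converges to the corresponding iterate of the locally constant local-EM algorithm as the mesh $\delta$ tends to zero. We let the mesh and the iteration number $r$ vary together. For a Lipschitz kernel and a Lipschitz initial value, the uniform error is $O(2^r\delta^2)$ for every data set, bandwidth and dimension. The order $\delta^2$ and exponential growth in $r$ both occur in every dimension, in examples with disconnected censoring regions, and no base smaller than 2 is valid in all dimensions. The constant 2 in the resulting horizon of about $2\log_2(1/\delta)$ iterations is therefore optimal over this class.

If the bandwidth exceeds a kernel-dependent multiple of the diameter of the largest censoring region, the growth in $r$ disappears. For Gaussian or compactly supported Lipschitz kernels, both algorithms then converge globally, and their limits differ by $O(\delta^2)$ with a constant that does not depend on the number of regions or on the counts. For the equivalent kernel, under symmetry and connectedness conditions, we prove at every bandwidth that the fixed point is unique and locally attracting, and that EMS approximates its cell averages to second order.

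Keywords: area censoring; discretization error; EMS algorithm; equivalent kernel; interval censoring; local likelihood

## 1 Introduction

When events are only known to lie in intervals or regions, local likelihood estimation of a density or intensity leads to a local-EM algorithm. Fan et al. (2011) observed that a piecewise constant E-step turns this algorithm into the EMS algorithm of Silverman et al. (1990). Their main result, Theorem 3.1 in the manuscript version whose numbering we use, treats the locally constant case. It states that for each fixed $r$ the $r$th EMS iterate converges in $\mathcal L^1$ to the $r$th local-EM iterate as the partition is refined. Their Corollary 3.1 gives uniform convergence for continuous kernels, and their Proposition 4.1 gives $\mathcal L^1$ convergence for an equivalent kernel. No rate is given. Since $r$ is fixed, these results also do not cover the usual practice of choosing a partition and then iterating to convergence.

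Related questions have been studied before. Braun et al. (2005) and Fan et al. (2011, §4.1) study convergence of the density iteration when the bandwidth is sufficiently large for the data at hand. For binned data, Blower and Kelsall (2002) obtain geometric convergence in entropy from a logarithmic Sobolev inequality. Latham (1995) and Crucinio et al. (2023) prove existence of fixed points for the discrete and continuous iterations respectively. The latter authors also bound the error of a particle approximation, with constants that depend on $r$. The effect of binning on a single kernel smoothing step is classical (Scott and Sheather, 1985). We know of no earlier bound on the EMS discretization error that is sharp in the mesh and the iteration number together.

Our main result is the bound $C2^r\delta^2$ for Lipschitz kernels and initial values, together with examples of error at least $c\min(1,\beta^r\delta^2)$ within the first $r$ iterations. Here $\beta>1$ is possible in every dimension, and $\beta$ can approach 2 as the dimension grows. The examples use the Epanechnikov kernel, equally spaced grids and two disconnected regions. They show that the convergence proved by Fan et al. is not uniform in $r$ in general. We give two settings in which it is. The first requires the regions to be small compared with the bandwidth. The second uses a symmetric equivalent kernel at any bandwidth, with a connectedness condition and an initial value from which local-EM converges to its positive fixed point.

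Several tools are borrowed. Comparing positive functions through their log-ratio goes back to Birkhoff (1957). The gain of one order by orthogonality is the mechanism of the iterated Galerkin method (Sloan, 1976). The covering argument in §4.1 comes from kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). The eigenvalue and Jensen arguments in the appendix are in the spirit of Kingman (1961) and Friedland and Karlin (1975).

Notation is fixed in §2. In §3 we state the main theorem and prove the upper bound. In §4 we give the bounds that are uniform in $r$. The examples are constructed in §5, and §6 lists what remains open.

## 2 Some initial details

### 2.1 The data and the kernel

Let $\mathcal M\subset\mathbb R^d$ be compact. The data consist of measurable regions $S_1,\dots,S_m\subseteq\mathcal M$ of positive volume, which may overlap, and counts $N_i>0$ with total $N$. Regions with no events enter only through the total offset $\mathcal O\ge0$, which is integrable. After removing null sets, we may assume that any open set meeting $S_i$ meets it in positive volume. Put $S=\bigcup_iS_i$ and let $\Omega$ be its closure.

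Throughout, $K$ is a symmetric, bounded, uniformly continuous probability density with $K(0)>0$, and $K_h=h^{-d}K(\cdot/h)$. As in Fan et al. (2011), we assume that
$$\Psi(x)=\int_{\mathcal M}\mathcal O(u)K_h(u-x)\,du$$
is bounded away from zero on $\mathcal M$. Write
$$k(x,u)=k_x(u)=\frac{K_h(u-x)}{\Psi(x)},\qquad \mathcal Kf(x)=\int_Sk(x,u)f(u)\,du .$$

### 2.2 The two iterations

For $\lambda$ positive and integrable on $S$, put $\lambda(A)=\int_{A\cap S}\lambda$ and
$$g_\lambda=\sum_i\frac{N_i}{\lambda(S_i)}1_{S_i},\qquad T\lambda=\mathcal K(g_\lambda\lambda).\tag{1}$$
This is the locally constant local-EM step.

Let $\mathcal Q=\{Q_1,\dots,Q_J\}$ be a partition of $S$ into cells of positive volume such that each region is a union of cells, up to null sets. The cells may have any shape. For example, one may take a pixel grid and cut it along the boundaries of the regions. Let $\delta$ be the largest cell diameter, and let $\Pi$ replace a function by its mean on each cell. The EMS step is $T_J=T\Pi$.

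From a common positive integrable $\lambda^0$ we obtain the iterates
$$\lambda^r=T^r\lambda^0,\qquad\lambda_J^r=T_J^r\lambda^0.$$
For $r\ge1$ both are continuous, positive on $\Omega$, and bounded by $N\sup k$.

## 3 A rate for the convergence of EMS to local-EM

Let $\omega=\sup_{|z-z'|\le\delta}|K_h(z)-K_h(z')|$ and $e_0=\int_S|\lambda^0-\Pi\lambda^0|$. Both tend to zero with $\delta$.

**Theorem 3.1.**

**A.** *There is a constant $C$, depending on the data, the offset, $K_h$ and $\lambda^0$ but not on $r$ or $\mathcal Q$, such that*
$$\sup_{\mathcal M}|\lambda_J^r-\lambda^r|\le C\,2^r\omega(\omega+e_0)\qquad\text{for all }r\ge1.$$
*In particular, if $K$ and $\lambda^0$ are Lipschitz, the error is $O(2^r\delta^2)$.*

**B.** *Let $K(z)\propto(1-|z|^2)_+$ and $h=1$. There are numbers $\rho_d>1$, $d\ge1$, with $\rho_d\to2$, for which the following holds. For every $\beta\in(1,\rho_d)$ there are two disjoint regions in $\mathbb R^d$ with one event each, a constant offset, a Lipschitz $\lambda^0$ and a constant $c>0$ such that*
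$$\max_{1\le t\le r}\|\lambda_J^t-\lambda^t\|_1\ge c\min\{1,\beta^r\delta^2\}\qquad\text{for all }r\ge1.$$
*Each region is a finite union of cubes and has diameter less than $4h$. The partition is the grid of spacing $1/n$, cut along the boundaries of the regions, for any sufficiently large $n$.*

Part B is proved in §5. Part A rests on three lemmas, in which $C$ denotes a constant of the above kind whose value may change.

**Lemma 3.1.** *If $|\log(\lambda/\tilde\lambda)|\le t$ on $S$, then $e^{-2t}T\tilde\lambda\le T\lambda\le e^{2t}T\tilde\lambda$ on $\mathcal M$. The same holds for $T_J$.*

*Proof.* In (1), each of $\lambda$ and $g_\lambda$ changes by a factor between $e^{-t}$ and $e^t$. The operators $\mathcal K$ and $\Pi$ preserve inequalities. ∎

To use this lemma we need the relative error of one step, uniformly in $r$. This takes some care, because with a compactly supported kernel $\lambda^r$ may tend to zero on part of $S$.

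Call $x,u\in\Omega$ *linked* if $K_h(x-u)>0$, and call the equivalence classes generated by this relation *classes*. Since $K_h>0$ near the origin, classes are relatively open in $\Omega$. Hence they are compact and finite in number. The kernel $k$ vanishes between different classes.

**Lemma 3.2.** *For all $r\ge1$ and every class $A$,*
$$C^{-1}\le g_{\lambda^{r-1}}\le C\ \text{ on }S,\qquad\lambda^{r-1}(A)\le C\lambda^r(A),\qquad\lambda^r(A)\le C\min_A\lambda^r .$$

*Proof.* Keeping only the $i$th term of (1) gives, for $r\ge1$,
$$\lambda^r(S_i)\ge N_i\min_{u\in\bar S_i}\int_{S_i}k(x,u)\,dx>0 .$$
The iterates are also bounded above, and $g_{\lambda^0}$ takes finitely many positive values on $S$. This proves the first claim, and hence
$$C^{-1}\mathcal K\lambda^{r-1}\le\lambda^r\le C\,\mathcal K\lambda^{r-1}.\tag{2}$$
Integrating over $A\cap S$ gives the second claim, since $\min_{u\in A}\int_{A\cap S}k(x,u)\,dx>0$.

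The kernel $k_n$ of $\mathcal K^n$ is continuous. It is positive at $(x,u)\in\Omega^2$ exactly when a chain of $n$ links joins $x$ to $u$. As every point is linked to itself, the open sets $\{k_n>0\}$ increase with $n$. By compactness there is an $n$ such that $k_n$ is bounded away from zero on $A\times A$ for every class $A$. Applying (2) $n$ times shows that, for $r>n$, the values of $\lambda^r$ on $A$ lie between two fixed positive multiples of $\lambda^{r-n}(A)$. This proves the third claim for $r>n$. For the remaining $r$ it follows from continuity and positivity. ∎

**Lemma 3.3.** *Let $\eta=\omega(\omega+e_0)$ and suppose $\omega<K_h(0)$. There is a constant $C_1$ such that, for all $r\ge0$, the difference $|T_J\lambda^r-\lambda^{r+1}|$ is at most $C_1\eta$ on $\mathcal M$ and at most $C_1\eta\,\lambda^{r+1}$ on $\Omega$.*

*Proof.* The function $g_{\Pi\lambda}=g_\lambda$ is constant on cells, and $\lambda-\Pi\lambda$ has integral zero on each cell. Therefore
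$$T\lambda(x)-T_J\lambda(x)=\int_S(k_x-\Pi k_x)\,g_\lambda\,(\lambda-\Pi\lambda).\tag{3}$$
Moving $x$ by at most $\delta$ changes $\Psi(x)$ by at most $\|\mathcal O\|_1\omega$. So moving either argument of $k$ by at most $\delta$ changes $k$ by at most $C\omega$. For $r=0$, (3) is then at most $C\omega e_0$ in absolute value, and the claim follows because $\min_\Omega\lambda^1>0$.

Let $r\ge1$. Since $\omega<K_h(0)$, each cell lies in one class. If $x,x'$ lie in a cell of the class $A$, then (1) and Lemma 3.2 give
$$|\lambda^r(x)-\lambda^r(x')|\le C\omega\lambda^{r-1}(A).$$
By Lemma 3.2 again, the contribution of $A$ to (3), with $\lambda=\lambda^r$, is at most
$$C\omega^2\lambda^{r-1}(A)\le C\omega^2\lambda^{r+1}(A)\le C\omega^2\min_A\lambda^{r+1}.$$
Summing over classes gives the bound on $\mathcal M$. For $x\in A$ only the class $A$ contributes, which gives the bound on $\Omega$. ∎

**Proof of Theorem 3.1A.** If $\omega\ge K_h(0)$ or $C_1\eta>1/2$, the claim follows from the boundedness of the iterates. Otherwise let $t_r=\sup_\Omega|\log(\lambda_J^r/\lambda^r)|$, so that $t_0=0$. Compare $\lambda_J^{r+1}$ with $T_J\lambda^r$ by Lemma 3.1, and $T_J\lambda^r$ with $\lambda^{r+1}$ by Lemma 3.3. This gives $t_{r+1}\le2t_r+2C_1\eta$, and so $t_r\le2C_1\eta(2^r-1)$. The same two comparisons on $\mathcal M$ give
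$$|\lambda_J^{r+1}-\lambda^{r+1}|\le(1-e^{-2t_r})N\sup k+C_1\eta\le C2^r\eta.\qquad∎$$

**Corollary 3.1.** *If $K$ and $\lambda^0$ are Lipschitz and $0<a<2$, then*
$$\max_{r\le a\log_2(1/\delta)}\ \sup_{\mathcal M}|\lambda_J^r-\lambda^r|=O(\delta^{2-a}).$$
*For every $a>2$ there is an example, in some dimension, in which the left side does not tend to zero.*

*Proof.* The first statement is part A. For the second, use part B with $\beta>2^{2/a}$. ∎

## 4 Convergence uniformly in the iteration

### 4.1 Regions that are small compared with the bandwidth

Let $K$ be Lipschitz, and choose $\varrho>0$ such that $K(z)\ge K(0)/2$ for $|z|\le3\varrho$. Let $G(z)$ be the Lipschitz constant of $K$ on the ball of radius $3\varrho$ about $z$. We assume that $G$ is integrable, as it is for Gaussian and compactly supported kernels. Define
$$\Gamma=\max\Big\{\frac1\varrho,\ \frac{2\|G\|_1}{K(0)}\Big(\frac{\sqrt d}{\varrho}\Big)^d\Big\},$$
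which depends only on the kernel.

Let $D=\max_i\operatorname{diam}S_i$. Let $b/h$ be a Lipschitz constant for $\log\Psi$ on every region, so that we may take $b=0$ if $\Psi$ is constant on $S$. Write TV for half the $\mathcal L^1$ distance. With $f_i^0=\lambda^01_{S_i}/\lambda^0(S_i)$, put $\epsilon_0=\max_i\mathrm{TV}(f_i^0,\Pi f_i^0)$. This is at most 1, and it is zero when $\lambda^0$ is constant.

**Theorem 4.1.** *Under these assumptions, suppose that $h\ge\Gamma D$.*

**A.** *Each of $T$ and $T_J$ has a unique fixed point that is positive on $S$, denoted $\lambda^\infty$ and $\lambda_J^\infty$. The iterates converge to it geometrically in $\mathcal L^1$ from every positive integrable $\lambda^0$.*

**B.** *For every partition and all $1\le r\le\infty$,*
$$\frac1N\int_{\mathcal M}\Psi\,|\lambda_J^r-\lambda^r|\le\|\nabla K\|_1\Big\{(\Gamma+b)\frac{\delta^2}{h^2}+2^{1-r}\epsilon_0\frac\delta h\Big\}.$$

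Neither the threshold nor the bound involves the number of regions, their overlaps or the counts. The following lemma is the reason.

For a family $f=(f_j)$ of probability measures on the sets $\bar S_j$, put $\nu_f=\sum_jN_jK_h*f_j$. Let $L_{ij}$ be the Lipschitz constant of $K_h$ on the difference set $\bar S_i-\bar S_j$.

**Lemma 4.1.** *If $D\le\varrho h$, there are numbers $m_i>0$ such that $\nu_f\ge m_i$ on $S_i$ for all $f$, and $\sum_iN_iL_{ij}/m_i\le\Gamma/h$ for every $j$.*

*Proof.* Tile $\mathbb R^d$ by cubes $B$ of diameter $\varrho h$, choose points $x_i\in S_i$, and put $N_B=\sum_{x_i\in B}N_i$. If $x_i,x_j\in B$, every point of $\bar S_i$ is within $3\varrho h$ of every point of $\bar S_j$. So for $x_i\in B$ we may take $m_i=N_BK(0)/(2h^d)$.

If $x_i\in B$ and $y\in B$, then for any $j$ the set $\bar S_i-\bar S_j$ lies within $3\varrho h$ of $y-x_j$. Averaging over $y$ gives
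$$L_{ij}\le\frac{1}{h^{d+1}|B|}\int_BG\Big(\frac{y-x_j}h\Big)dy .$$
For each occupied cube, $\sum_{x_i\in B}N_i/m_i=2h^d/K(0)$. Now sum over cubes and use $|B|=(\varrho h/\sqrt d)^d$. ∎

**Proof of Theorem 4.1.** Let $W_1$ be the Wasserstein distance, that is, the largest difference between integrals of a 1-Lipschitz function. The families $f$ form a complete metric space under $W(f,\tilde f)=\sum_iN_iW_1(f_i,\tilde f_i)$. We use two elementary facts.

(i) For densities on $S_i$ we have $W_1\le D\cdot\mathrm{TV}$, and also $W_1(f_i,\Pi f_i)\le\delta\,\mathrm{TV}(f_i,\Pi f_i)$. To see this, subtract from the test function its midrange on the region, or on each cell.

(ii) If two positive functions have log-ratio $w$ with $|w|\le t$, their normalizations satisfy $\mathrm{TV}\le t/2$. Indeed, along the exponential family joining them, the derivative of the density has $\mathcal L^1$ norm $\mathrm E|w-\mathrm Ew|\le t$.

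Let $(Uf)_i$ be the normalized restriction of $\nu_f/\Psi$ to $S_i$. Then $\lambda^{r+1}=\nu_{f^r}/\Psi$ and $\lambda_J^{r+1}=\nu_{f_J^r}/\Psi$, where
$$f^r=U^rf^0,\qquad f_J^r=(\Pi U)^r\Pi f^0.$$
On $S_i$ we have $|\log(\nu_f/\nu_{\tilde f})|\le m_i^{-1}\sum_jN_jL_{ij}W_1(f_j,\tilde f_j)$. By (ii) and Lemma 4.1,
$$\sum_iN_i\,\mathrm{TV}\big((Uf)_i,(U\tilde f)_i\big)\le\frac\Gamma{2h}W(f,\tilde f).$$
Since $\Pi$ does not increase TV, fact (i) shows that both $U$ and $\Pi U$ contract $W$ by the factor $\Gamma D/(2h)\le1/2$.

If $|\varphi|\le1$, then $K_h*\varphi$ has Lipschitz constant at most $\|\nabla K\|_1/h$. Hence
$$\|\nu_f-\nu_{\tilde f}\|_1\le\frac{\|\nabla K\|_1}{h}\,W(f,\tilde f).\tag{4}$$
Part A follows from Banach's fixed point theorem and (4).

On a cell of $S_i$, the oscillation of $\log(\nu_f/\Psi)$ is at most $\delta(m_i^{-1}\sum_jN_jL_{ij}+b/h)$. So (i), (ii) and Lemma 4.1 give $W(\Pi Uf,Uf)\le N(\Gamma+b)\delta^2/(2h)$. Consequently
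$$W(f_J^{r+1},f^{r+1})\le\frac12W(f_J^r,f^r)+\frac{N(\Gamma+b)\delta^2}{2h},\qquad W(f_J^0,f^0)\le N\delta\epsilon_0 .$$
Solving this recursion and applying (4) proves B for finite $r$. The case $r=\infty$ follows from A. ∎

**Remark:** By Theorem 3.1B, for the Epanechnikov kernel the condition $h\ge\Gamma D$ cannot be replaced by $h\ge D/4$ in any dimension. A condition on $h/D$ alone can thus be improved only by a constant factor.

### 4.2 The equivalent kernel

Proposition 4.1 of Fan et al. (2011) concerns the iteration
$$V\lambda=\lambda^{1/2}\,\mathcal K(g_\lambda\lambda^{1/2}).$$
The cell averages of its discretization evolve by $V_J=\Pi V$, acting on functions that are constant on cells. This is the modified EMS algorithm that Nychka (1990) related to penalized likelihood. We consider functions on $S$ that are bounded away from zero and infinity, and we write $\|\cdot\|_\infty$ for the essential supremum on $S$.

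**Proposition 4.1.** *Let $K$ be Lipschitz. Suppose that $\Psi$ is constant on $S$, so that $k$ is symmetric there, and that $\Omega$ is a single class. Then, whatever the ratio $h/D$, the following hold for all sufficiently small $\delta$.*

**A.** *$V$ has a unique fixed point $\lambda^*$, $V_J$ has a unique fixed point $\lambda_J^*$, and $\|\lambda_J^*-\Pi\lambda^*\|_\infty=O(\delta^2)$.*

**B.** *$V^r\lambda^0\to\lambda^*$ uniformly for all $\lambda^0$ in a uniform neighbourhood of $\lambda^*$. For any Lipschitz $\lambda^0$ for which this convergence holds,*
$$\sup_{r\ge0}\|V_J^r\Pi\lambda^0-\Pi V^r\lambda^0\|_\infty=O(\delta^2).$$

There is a single class whenever $\Omega$ is connected or $K$ is everywhere positive. The proof is given in the appendix.

## 5 Examples

We now prove Theorem 3.1B. The data consist of two distant clusters, each with a core and a surrounding halo. Each region pairs the core of one cluster with the halo of the other. When a cluster grows, it takes a larger share of both events, and we arrange for this feedback to be unstable. The discretization supplies a perturbation of order $\delta^2$ in the unstable direction.

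### 5.1 The data

Choose parameters as follows:

- for $d\le8$, take $q=1$, $p=0.45$, $\kappa_1=5/7$ and $\kappa_2=7/10$;
- for $d\ge9$, take $q=d$, $p=(2d)^{-1/4}$, $\kappa_1=2(2d)^{-1/2}$ and $\kappa_2=\frac12(2d)^{-1/2}$.

In both cases $p<1/2$, $\kappa_2<\kappa_1$ and $\kappa_1\kappa_2=1/(2q)$. For $j=1,2$ put
$$\xi_j=p+\kappa_j(1-p),\quad\zeta_j=\kappa_jp+\frac{1-p}{2q},\quad\alpha_j=\frac{\kappa_j(1-p)}{\xi_j},\quad\gamma_j=\frac{\kappa_jp}{\zeta_j}.$$
Then $\alpha_j,\gamma_j\in(0,1)$. Using $\kappa_1\kappa_2=1/(2q)$, we find for both values of $j$ that
$$\gamma_j-\alpha_j=\sigma:=\frac{p^2-(1-p)^2/(2q)}{p^2+(1-p)^2/(2q)+p(1-p)(\kappa_1+\kappa_2)}>0 .$$
Define $\rho=\rho_d=1+(1-2p)\sigma>1$. As $d\to\infty$ we have $p\to0$ and $\sigma\to1$, so $\rho_d\to2$.

Let $\mathbf e_l$ be the coordinate vectors, and put $z_1=0$ and $z_2=3\mathbf e_1$. For small $\tau_j>0$, let the core $E_j$ be the cube centred at $z_j$ with volume $\tau_j^dp/\xi_j$. Let the halo $H_j$ consist of $2q$ equal cubes centred at the points $z_j\pm(1-\kappa_j)^{1/2}\mathbf e_l$, $l\le q$, with total volume $\tau_j^d(1-p)/\zeta_j$. All cubes are closed and parallel to the axes. Set
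$$S_1=E_1\cup H_2,\qquad S_2=E_2\cup H_1,\qquad N_1=N_2=1.$$
For small $\tau_j$ both regions have diameter less than 4. Take $\mathcal M=[-6,6]^d$ and $\mathcal O\equiv K(0)$, so that $k(x,u)=(1-|x-u|^2)_+$ for $x\in S$.

We have $\kappa_j<3/4$ when $q=1$, and $\kappa_j<1/2$ otherwise. Hence distinct halo cubes are more than distance 1 apart, as are the two clusters. As $\tau_j\to0$, the kernel is therefore $1+o(1)$ within a cube, $\kappa_j+o(1)$ between $E_j$ and $H_j$, and zero on all other pairs of cubes. On each pair of cubes it is a polynomial.

Call a function on $S$ *symmetric* if, on each cluster, it is invariant under signed permutations of the first $q$ coordinates about $z_j$. The maps $T$ and $T_J$, for the grid with vertices $n^{-1}\mathbb Z^d$, preserve symmetry.

### 5.2 A fixed point of local-EM

By Jentzsch's theorem, a bounded non-negative kernel with a strictly positive iterate has a simple leading eigenvalue with a positive eigenfunction. Let $\Lambda_j$ and $\phi_j$ be these for $\mathcal K$ on $E_j\cup H_j$, with $\int\phi_j=1$. By simplicity, $\phi_j$ is symmetric.

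Integrate the eigenvalue equation over $E_j$ and over $H_j$. This shows that $(\phi_j(E_j),\phi_j(H_j))$ is a positive eigenvector, with eigenvalue $\Lambda_j/\tau_j^d$, of a matrix that converges to
$$\begin{pmatrix}p/\xi_j&0\\0&(1-p)/\zeta_j\end{pmatrix}\begin{pmatrix}1&\kappa_j\\\kappa_j&1/(2q)\end{pmatrix}.$$
The limit is a positive matrix that fixes $(p,1-p)$. Thus $\phi_j(E_j)\to p$ and $\Lambda_j/\tau_j^d\to1$. Since $\Lambda_j$ is continuous in $\tau_j$, for small $\tau$ we can choose $\tau_j=\tau(1+o(1))$ with $\Lambda_1=\Lambda_2=\tau^d$.

Because $p\ne1/2$, there are $t_j=1+o(1)$ such that $\phi=t_1\phi_1+t_2\phi_2$ satisfies $\phi(S_1)=\phi(S_2)=1$. Then $g_\phi=1$ on $S$, and $\lambda^*:=T\phi=\mathcal K\phi$ equals $\tau^d\phi$ on $S$. The map $T$ is unchanged by rescaling its argument, so $T\lambda^*=\lambda^*$. Moreover
$$\lambda^*=\xi_j+o(1)\ \text{ on }E_j,\qquad\lambda^*=\zeta_j+o(1)\ \text{ on }H_j.\tag{5}$$
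Take the positive Lipschitz initial value $\lambda^0=\max(\lambda^*,\min_S\lambda^*)$. Then $\lambda^r=\lambda^*$ for all $r\ge1$.

### 5.3 An expanding cone

We work with symmetric continuous functions on $S$ and the supremum norm. Put $v_r=\log(\lambda_J^r/\lambda^*)$. Then $v_0=0$ and $v_{r+1}=F(v_r)$, where $F(v)=\log\{T_J(\phi e^v)/\lambda^*\}$. If $f_i$ denotes the density on $S_i$ proportional to $\phi e^v$, then
$$F'(v)w(x)=\frac{\sum_i\int_{S_i}(\Pi k_x)\,f_i\,\big(w-\int_{S_i}wf_i\big)}{\sum_i\int_{S_i}(\Pi k_x)\,f_i}.\tag{6}$$
Write $\bar w_A$ for the Lebesgue mean of $w$ on $A$, and define
$$y_1=\bar w_{E_1}-\bar w_{H_2},\qquad y_2=\bar w_{H_1}-\bar w_{E_2},\qquad\ell(w)=y_1+y_2,\qquad Y(w)=|y_1|+|y_2|.$$

Let $\tau$ and $\|v\|$ tend to zero. By (5), $f_i$ is then within a factor $1+o(1)$ of the density that spreads mass $p$ uniformly on the core in $S_i$ and mass $1-p$ uniformly on the halo in $S_i$. For that density, the centred function in (6) has means $(1-p)y_1$, $py_2$, $-(1-p)y_2$ and $-py_1$ on $E_1$, $H_1$, $E_2$ and $H_2$ respectively. Hence $F'(v)$ converges in operator norm to the operator
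$$Lw=\begin{cases}(1-\alpha_1)(1-p)y_1+\alpha_1py_2&\text{on }E_1,\\ \gamma_1(1-p)y_1+(1-\gamma_1)py_2&\text{on }H_1,\\ -\alpha_2py_1-(1-\alpha_2)(1-p)y_2&\text{on }E_2,\\ -(1-\gamma_2)py_1-\gamma_2(1-p)y_2&\text{on }H_2.\end{cases}$$
The convergence is uniform over grids fine enough that each cell lies in one cube.

We have $\|Lw\|\le Y(w)$. Also, $L$ acts on $(y_1,y_2)$ through a matrix with positive entries whose two column sums both equal $1+(1-p)\sigma-p\sigma=\rho$. Let $a_0>0$ be the smallest entry of this matrix. Splitting off the matrix with all entries $a_0$ gives
$$\ell(Lw)=\rho\,\ell(w),\qquad Y(Lw)\le(\rho-2a_0)Y(w)+2a_0|\ell(w)|.$$

Put $b_j=p(1-p)(1-\kappa_j)/(3\xi_j\zeta_j)$. This expression is strictly decreasing in $\kappa_j$, so $b_2>b_1$. Let $B=2(b_1+b_2)/(b_2-b_1)>1$, and consider the convex cone
$$\mathcal C=\{w:\ Y(w)\le B\ell(w),\ \|w\|\le2B\ell(w)\}.$$
Suppose that $w\in\mathcal C$ and $\|w'-Lw\|\le\epsilon\|w\|$. Since $|\ell|\le Y\le4\|\cdot\|$, we have
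$$\begin{aligned}\ell(w')&\ge(\rho-8B\epsilon)\,\ell(w),\\ Y(w')&\le\{\rho B-2a_0(B-1)+8B\epsilon\}\,\ell(w),\\ \|w'\|&\le B(1+2\epsilon)\,\ell(w).\end{aligned}$$
Given $\beta\in(1,\rho)$, we can therefore fix $\epsilon>0$ so that these inequalities imply
$$w'\in\mathcal C\quad\text{and}\quad\ell(w')\ge\beta\,\ell(w).\tag{7}$$
Next fix $\epsilon_1\in(0,1)$ so that $\|F'(v)-L\|\le\epsilon$ whenever $\|v\|\le\epsilon_1$ and $\tau$ is small.

### 5.4 The growth of the discretization error

Let $s=1/n$ be the grid spacing, and apply (3) to $\phi$. Expand both factors to first order on each full grid cell. The cut cells have total volume $O(s)$. For fixed $\tau$ we obtain, uniformly in $x\in S$,
$$\lambda^*(x)-\lambda_J^1(x)=\frac{s^2}{12}\int_S\nabla_uk(x,u)\cdot\nabla\log\lambda^*(u)\,\phi(u)\,du+O(s^3).$$

We evaluate the integral as $\tau\to0$. On the cores $\nabla\lambda^*=o(1)$, since the contributions of opposite halo cubes cancel. On the halo cube centred at $z_j+z$ we have $\nabla\lambda^*=-2pz+o(1)$, where $|z|^2=1-\kappa_j$. For $u$ in that cube, $\nabla_uk(x,u)$ equals $-2z+o(1)$ if $x\in E_j$, and it is $o(1)$ for all other $x\in S$. Together with (5), this gives
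$$v_1=-s^2\big(b_11_{E_1}+b_21_{E_2}+o(1)\big),$$
where first $s\to0$ and then $\tau\to0$. The leading term has $(y_1,y_2)=s^2(-b_1,b_2)$, and it satisfies both inequalities defining $\mathcal C$ strictly. We may therefore fix $\tau$ so that, for all small $s$,
$$v_1\in\mathcal C,\qquad\ell(v_1)\ge\tfrac12(b_2-b_1)s^2,\qquad\|v_1\|\le\epsilon_1 .$$

**Proof of Theorem 3.1B.** Let $R\le\infty$ be the first index with $\|v_R\|>\epsilon_1$. The increments $w_r=v_{r+1}-v_r$ satisfy $w_0=v_1$ and
$$w_r=\int_0^1F'(v_{r-1}+tw_{r-1})\,w_{r-1}\,dt .$$
By (7), $w_r\in\mathcal C$ and $\ell(w_r)\ge\beta^r\ell(v_1)$ for all $r<R$. Summing, we get $v_r\in\mathcal C$ and $\ell(v_r)\ge\beta^{r-1}\ell(v_1)$ for every finite $r$ with $1\le r\le R$. Hence $R$ is finite, and $\ell(v_R)\ge\epsilon_1/(2B)$.

Lemma 3.1 gives $\|v_r\|\le2\|v_{r-1}\|+\|v_1\|\le3$ for $r\le R$. Thus, for $1\le r\le R$,
$$\|\lambda_J^r-\lambda^r\|_1\ge\int_S\lambda^*|e^{v_r}-1|\ge c'\ell(v_r),$$
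with $c'>0$ independent of $r$ and $s$. Since $\delta\le\sqrt d\,s$, the error is at least $c\beta^r\delta^2$ for $1\le r\le R$, and it is at least $c$ at $r=R$. This proves the claim for all $r$. ∎

## 6 Discussion

For Lipschitz kernels and initial values, halving the mesh guarantees two more iterations at the same accuracy, and no better guarantee holds across all data sets and dimensions. The loss comes from instability of the iteration, since the error of a single step is $O(\delta^2)$ uniformly in $r$. In the two settings of §4 the iteration is stable, and second order accuracy persists in the limit.

Several questions remain open. We have not found the best base for a fixed kernel and dimension, or for convex regions, which the examples of §5 do not cover. The constant $\Gamma$ is conservative. Proposition 4.1 does not assert convergence from every initial value. Finally, like the theorem of Fan et al. (2011), our results concern locally constant fitting. The proof of Lemma 3.1 uses the positivity and linearity of the smoothing step, so higher order local polynomials would need a different argument.

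## A Appendix

### A.1 Proof of Proposition 4.1

With $\theta=\lambda^{1/2}$, the fixed point equation for $V$ is $\theta=\mathcal K(g_\lambda\theta)$. For $V_J$ it is the same equation with $\Pi\mathcal K\Pi$ in place of $\mathcal K$. The kernel of that operator is symmetric, and it is positive almost everywhere that $k$ is. We use the following fact.

($*$) *If, for almost every $x\in S$, a function is almost everywhere constant on $\{u\in S:k(x,u)>0\}$, then it is almost everywhere constant on $S$.*

Indeed, since $K_h>0$ near the origin, such a function agrees almost everywhere with a locally constant function on $\Omega$. That function takes equal values at linked points, and there is only one class.

**Existence.** For $t\in\mathbb R^m$ let $g^t=\sum_ie^{t_i}1_{S_i}$. Let $\Lambda(t)$ be the leading eigenvalue of the compact self-adjoint operator $\sqrt{g^t}\,\mathcal K\sqrt{g^t}$ on $\mathcal L^2(S)$. By Jentzsch's theorem it is simple, and hence differentiable in $t$.

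Write the positive unit eigenfunction as $\sqrt{g^t}\,\vartheta$. Then $\mathcal K(g^t\vartheta)=\Lambda\vartheta$, so $\vartheta$ is Lipschitz and positive on $\Omega$. First order perturbation gives
$$\partial_i\Lambda=\Lambda e^{t_i}\int_{S_i}\vartheta^2.$$
Testing the operator on the functions $1_{S_i}$ gives $\Lambda(t)\ge c\sum_ie^{t_i}$ for some $c>0$. Therefore $\Lambda(t)-\sum_iN_it_i$ attains a minimum, and there $\partial_i\Lambda=N_i$. With $\theta=\Lambda\vartheta$ this says that $g_{\theta^2}=g^t/\Lambda$, and hence $\mathcal K(g_{\theta^2}\theta)=\theta$. So $\lambda^*=\theta^2$ is a fixed point of $V$.

**Uniqueness.** The following argument applies to both $V$ and $V_J$. Let $\theta^2$ and $\tilde\theta^2$ be fixed points. Put $a_i=N_i/\int_{S_i}\theta^2$ and $g=\sum_ia_i1_{S_i}$, and define $\tilde a_i$ and $\tilde g$ likewise. After exchanging the two if necessary, $\sum_iN_i\log(\tilde a_i/a_i)\ge0$.

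The operator $\mathsf Qw=\mathcal K(g\theta w)/\theta$ is Markov. By the symmetry of $k$, it is reversible with respect to $d\mu=g\theta^2dx$. For $w=\tilde g\tilde\theta/(g\theta)$ we have $\mathsf Qw=\tilde\theta/\theta$. Two applications of Jensen's inequality give
$$0\le\sum_iN_i\log\frac{\tilde a_i}{a_i}\le\int\log\frac{\tilde g}g\,d\mu=\int\big(\mathsf Q\log w-\log\mathsf Qw\big)\,d\mu\le0,$$
where the first application uses the weights $a_i1_{S_i}/g$. Equality in the last step, together with ($*$), forces $w$ to be constant. So $\tilde\theta=t\theta$ with $t=\mathsf Qw=w$. But then $\tilde g=t^{-2}g$, so that $w=1/t$. Hence $t=1$.

**Stability.** On $\mathcal L^\infty(S)$ put $\chi(v)=g_{e^{2v}}e^v$ and
$$F(v)=\tfrac12v+\tfrac12\log\mathcal K\chi(v),\qquad F_J(v)=\tfrac12v+\tfrac12\log\Pi\mathcal K\chi(v).$$
In the variable $v=\frac12\log\lambda$, the map $F$ represents $V$, and $F_J$ represents $V_J$ on functions that are constant on cells. At $v^*=\frac12\log\lambda^*$ we have $F'(v^*)=\frac12(I+\mathsf R)$, where
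$$\mathsf R=\mathsf Q(I-2\mathsf P),\qquad\mathsf Pw=\sum_i\frac{a_i1_{S_i}}g\,\frac{\int_{S_i}w\lambda^*}{\lambda^*(S_i)}.$$
On $\mathcal L^2(\mu)$ the operator $\mathsf P$ is self-adjoint with $0\le\mathsf P\le I$. So $I-2\mathsf P$, $\mathsf Q$ and $\mathsf R$ have norm at most 1 there.

Suppose that $\mathsf Rw=w$, and let $w'=(I-2\mathsf P)w$. Then $\|\mathsf Qw'\|_{\mathcal L^2(\mu)}\ge\|w'\|_{\mathcal L^2(\mu)}$. By the equality case of Jensen's inequality and ($*$), $w'$ is constant. Then $w=\mathsf Qw'$ is constant, so $\mathsf Rw=-w$ and $w=0$.

By the Arzelà–Ascoli theorem, $\mathsf R$ is compact on $\mathcal L^\infty(S)$. Its spectrum is therefore a compact subset of the closed unit disc that omits 1. It follows that $F'(v^*)$ has spectral radius less than 1. In a suitable equivalent norm, $F$ is then a contraction of a closed ball $\mathcal B$ about $v^*$. This proves the first assertion of B.

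On $\mathcal L^\infty(S)$ we have $\|\Pi\mathcal K-\mathcal K\|=O(\delta)$. So $F_J\to F$ and $F_J'\to F'$ uniformly on bounded sets. For small $\delta$, the map $F_J$ therefore sends $\mathcal B$ into itself and contracts it by a factor $q_0<1$ that does not depend on the partition. It preserves the functions that are constant on cells, and $\Pi v^*\in\mathcal B$. Its fixed point $v_J^*$ is thus constant on cells, and $\lambda_J^*=e^{2v_J^*}$ is a fixed point of $V_J$.

**Approximation.** Let $v$ range over a set of functions with bounded supremum norms and bounded Lipschitz constants. Taylor expansion on each cell gives $\Pi e^{jv}=e^{j\Pi v}+O(\delta^2)$ for $j=1,2$, and hence $\Pi\chi(v)=\chi(\Pi v)+O(\delta^2)$. The orthogonality used in (3) gives $\mathcal K\chi(v)=\mathcal K\Pi\chi(v)+O(\delta^2)$. Since $\mathcal K\chi(v)$ is Lipschitz and bounded away from zero, we also have $\Pi\log\mathcal K\chi(v)=\log\Pi\mathcal K\chi(v)+O(\delta^2)$. Together these give
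$$F_J(\Pi v)=\Pi F(v)+O(\delta^2).\tag{8}$$
Taking $v=v^*$ and using the contraction yields $v_J^*-\Pi v^*=O(\delta^2)$. Exponentiating proves A.

For B, let $v^r=F^r(\frac12\log\lambda^0)$ and $v_J^r=F_J^r(\frac12\log\Pi\lambda^0)$. The sequence $v^r$ converges, so it is bounded, and
$$\operatorname{Lip}(v^{r+1})\le\tfrac12\operatorname{Lip}(v^r)+C.$$
Thus (8) holds uniformly along the sequence. Choose $r_0$ such that, for $r\ge r_0$, $v^r$ lies in the ball concentric with $\mathcal B$ of half its radius.

Let $\Delta_r$ be the norm of $v_J^r-\Pi v^r$. Then $\Delta_0=O(\delta^2)$, and $r_0$ applications of (8) and of the Lipschitz property of $F_J$ give $\Delta_r=O(\delta^2)$ for $r\le r_0$. For $r\ge r_0$ and small $\delta$, induction shows that both $v_J^r$ and $\Pi v^r$ lie in $\mathcal B$ and that
$$\Delta_{r+1}\le q_0\Delta_r+C\delta^2.$$
Hence $\sup_r\Delta_r=O(\delta^2)$. Exponentiating, and using $\Pi e^{2v^r}=e^{2\Pi v^r}+O(\delta^2)$, completes the proof. ∎
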